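# On Strong Monotonicity and Uniform Linear Convergence of Primal-Dual Dynamics over Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines the linear inequality constraints for which the gradient of the Lagrangian can be replaced by a strongly monotone field with the same saddle point. A constant preconditioner can do this exactly when the constraint matrix has full row rank. An affine field can do it exactly when the Gram matrix of the constraints has a certain positive definite completion. This holds for every polygon except the triangle, and it forces the polyhedron to be simple and flag. We then treat arbitrary polyhedra. A primal-dual dynamics that couples at most $k$ multipliers at a time can be globally exponentially stable, uniformly in the objective, if and only if $k$ is at least the Helly number of the constraints. An explicit dynamics attains this bound without a rank condition or a constraint qualification.

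## I. INTRODUCTION

Primal-dual dynamics [1] solves a constrained optimization problem without projecting onto its feasible set. For a smooth, strongly convex objective and constraints $Ax\le b$, global exponential stability is known when $A$ has full row rank [2], [3]. That condition excludes every bounded feasible set.

Without it, the known guarantees are weaker. Tang, Qu and Li [4] prove semi-global exponential stability of the augmented dynamics and show by example that global exponential stability can fail. Ozaslan, Patrinos and Jovanović [5] obtain a semi-global result for polyhedral problems, and a global one under a range condition. Liu and Hu [6] show, for a unique saddle point and suitable gains, that their Fischer–Burmeister dynamics is globally exponentially stable exactly when the rows of $A$ have no nonzero nonnegative dependency. Bounded feasible sets are again excluded.

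Bansode, Chinde, Wagh, Pasumarthy and Singh [7] take a geometric route. Under the rank condition, they multiply the gradient of the Lagrangian by an inverse metric and obtain a strongly monotone field. This suggests a question about the constraints themselves: *on which polyhedra does a strongly monotone replacement exist, and what is needed for a uniform rate on the others?*

Both answers depend on the groups of constraints that cannot be active together. Theorem 2.6 characterizes the existence of linear, affine and Lipschitz replacements. Theorem 2.9 shows that the size of the largest minimal such group is exactly the number of multipliers that must interact. Its lower bound covers a whole class of dynamics, including those of [2], [6] and [7]. Its upper bound gives global exponential stability on every polyhedron, with no optimization problem solved online.

Several ingredients have precedents. The cross term in (9) is of the kind used in [2], [7] and [8]. Products that vanish by complementarity are used to reformulate quadratic programs in [9]. The vectors in (7) are Batyrev's primitive relations from toric geometry [10]. Our Lyapunov function is modelled on exact augmented Lagrangians [11], and the Grönwall argument in Lemma 2.2 follows [6].

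### Notations

The norm $\|\cdot\|$ is Euclidean, and vector inequalities are componentwise. We write $y_+=\max(y,0)$ and $y_-=(-y)_+$. The indicator vector of $S\subseteq\{1,\dots,m\}$ is $\mathbf 1_S$. The Euclidean projection onto $X$ is $P_X$, and $P^R_X$ is the projection in a constant metric $R\succ0$. The constants $c,C>0$ may change from line to line. They may depend on $A,b,\mu,\ell$ and the chosen dynamics, but never on the objective or the state.

## II. PROBLEM FORMULATION

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in X=\{x\in\mathbb R^n: s(x)\ge0\},\tag{1}$$
where $s(x)=b-Ax$ and $A\ne0$ has rows $a_1^T,\dots,a_m^T$.

**Assumption 1.** The objective belongs to the class $\mathcal F$ of $C^2$ functions with $\mu I\preceq\nabla^2f\preceq\ell I$, where $0<\mu\le\ell$ are fixed.

**Assumption 2.** The set $X$ is nonempty, and each constraint is active at some point of $X$.

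Constraints that are never active can be deleted, so Assumption 2 allows every nonempty polyhedron other than $\mathbb R^n$.

Let $z=(x,\lambda)\in\Omega=\mathbb R^n\times\mathbb R^m_{\ge0}$. The Lagrangian and its gradient map are
$$L=f(x)-\lambda^Ts(x),\qquad G=(r,s),\qquad r=\nabla f(x)+A^T\lambda .$$
The saddle points are the $z\in\Omega$ with $r=0$, $s\ge0$ and $\lambda^Ts=0$. They form a nonempty set $Z_f=\{x^*\}\times\Lambda_f$, and we put $d_f(z)=\operatorname{dist}(z,Z_f)$.

For any $(x,\lambda)\in\Omega$, the objective
$$f_{x,\lambda}(u)=\tfrac\mu2\|u-x\|^2-\lambda^TAu\tag{2}$$
has $r=0$ at $(x,\lambda)$. Hence every pair with $s(x)\ge0$ and $\lambda^Ts(x)=0$ is a saddle point for some $f\in\mathcal F$.

**Definition 2.1.** A set of constraints is *compatible* if all its members are active at one point of $X$. A *conflict* is a minimal incompatible set, and $\mathcal N$ is the family of conflicts. The *Helly number* $h$ is the largest size of a conflict, with $h=1$ if there is none. The system is *flag* if $h\le2$. It is *simple* if the rows in every compatible set are linearly independent.

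Helly's theorem gives $h\le n+1$. A box has $h=2$, and a simplex has $h=n+1$. Full row rank implies $h=1$.

**Definition 2.2.** A *law* is a globally Lipschitz map $V:\mathbb R^n\times\mathbb R^n\times\mathbb R^m_{\ge0}\to\mathbb R^{n+m}$, chosen independently of $f$. It defines the field
$$V_f(z)=V(x,\nabla f(x)+A^T\lambda,\lambda).$$
The law has *order* $k\ge1$ if $V(x,r,\lambda)$ is a sum of terms, each depending on $x$, $r$ and at most $k$ coordinates of $\lambda$.

A law is *uniformly exponentially stable* if there are $C,\omega>0$ with the following property. For all $f\in\mathcal F$ and $z(0)\in\Omega$, the solution of $\dot z=V_f(z)$ stays in $\Omega$, and for some $z_\infty\in Z_f$,
$$\|z(t)-z_\infty\|\le Ce^{-\omega t}d_f(z(0)),\qquad t\ge0.\tag{3}$$

In particular, (3) makes every saddle point an equilibrium. The dynamics of [2], [7] and, in its integral coordinates, [6] have order one, since their nonlinearities act on one multiplier at a time.

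Given a law $F$, a constant metric $R$ and $\alpha,\beta>0$, the projected dynamics in the form used in [7] is
$$\dot z=\beta\{P^R_\Omega[z-\alpha R^{-1}F_f(z)]-z\}.\tag{4}$$
Whatever the metric, its equilibria solve the variational inequality of $F_f$ on $\Omega$. In primal and dual components, this reads
$$F^x_f=0,\qquad F_f^\lambda\ge0,\qquad\lambda^TF^\lambda_f=0.\tag{5}$$
We call $F$ *exact* if (5) holds on $Z_f$ for every $f\in\mathcal F$. We call it *strongly monotone* if every $F_f$ is strongly monotone on $\Omega$.

The incompatibility of a multiplier $\lambda\ge0$ is measured by
$$\Gamma(\lambda)=\min_{x\in X}\lambda^Ts(x)=b^T\lambda-\varphi(A^T\lambda),\qquad\varphi(p)=\max_{x\in X}p^Tx.\tag{6}$$
On the cone $A^T\mathbb R^m_{\ge0}$, the function $\varphi$ is a maximum of finitely many linear functions, one for each minimal face of $X$. Thus $\varphi$ and $\Gamma$ are Lipschitz. Moreover $\Gamma\ge0$, with equality exactly when the support of $\lambda$ is compatible. For $p$ in this cone, put
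$$\Sigma(p)=\{\lambda\ge0:A^T\lambda=p,\ \Gamma(\lambda)=0\}.$$
This is the dual optimal set of the linear program defining $\varphi(p)$, so it is nonempty. Since $x^*$ maximizes $-\nabla f(x^*)^Tx$ over $X$, we have $\Lambda_f=\Sigma(-\nabla f(x^*))$.

**Lemma 2.1.** For $\lambda\ge0$ and $p\in A^T\mathbb R^m_{\ge0}$:

(a) $\operatorname{dist}(\lambda,\Sigma(p))\le C(\|A^T\lambda-p\|+\Gamma(\lambda))$.

(b) $\Gamma(\lambda)\le C\sum_{S\in\mathcal N}\min_{i\in S}\lambda_i$.

(c) If the system is simple, then $\Sigma(p)$ is a single point $\sigma(p)$, and $\sigma$ is Lipschitz.

*Proof.* (a) The set $\Sigma(p)$ is defined by $\lambda\ge0$, $A^T\lambda=p$ and $b^T\lambda=\varphi(p)$. Only the right-hand sides depend on $p$. Apply Lemma A.1, using $|b^T\lambda-\varphi(p)|\le\Gamma(\lambda)+C\|A^T\lambda-p\|$.

(b) Let $\tau$ be the sum on the right. The set $\{i:\lambda_i>\tau\}$ contains no conflict, so it is compatible. Setting the other coordinates to zero gives a zero of $\Gamma$ within distance $\sqrt m\,\tau$ of $\lambda$.

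(c) Fix a maximizer of $p^Tx$ over $X$. All members of $\Sigma(p)$ are supported on its active set, whose rows are independent. This gives uniqueness, and (a) gives the Lipschitz bound. ∎

For each conflict $S$, choose $\sigma^S\in\Sigma(A^T\mathbf 1_S)$ and set
$$y^S=\mathbf 1_S-\sigma^S,\qquad\gamma_S=\Gamma(\mathbf 1_S)>0.\tag{7}$$
Then, for every $x\in\mathbb R^n$,
$$A^Ty^S=0,\qquad s(x)^Ty^S=b^Ty^S=\gamma_S,\qquad y^S_j\le0\ \ (j\notin S).\tag{8}$$

### A. Stability analysis

We first derive what a uniform rate demands of any law.

**Lemma 2.2.** If $V$ is uniformly exponentially stable, then $\|V(x,0,\lambda)\|\ge c\,\Gamma(\lambda)$ for all $(x,\lambda)\in\Omega$.

*Proof.* Start at $z_0=(x,\lambda)$ with the objective (2), so that $V_f(z_0)=V(x,0,\lambda)$. Choose $T>0$ such that the factor $Ce^{-\omega T}$ in (3) is at most $1/2$. The fields $V_f$ have a common Lipschitz constant $K$, so Grönwall's inequality gives
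$$\tfrac12d_f(z_0)\le\|z(T)-z_0\|\le Te^{KT}\|V(x,0,\lambda)\|.$$
Finally, $d_f(z_0)\ge c\,\Gamma(\lambda)$, because $\Gamma$ is Lipschitz and vanishes on $\Lambda_f$. ∎

**Proposition 2.3.** No law of order $k<h$ is uniformly exponentially stable.

*Proof.* Suppose $V$ is such a law, and let $S$ be a conflict of size $h$. For each $T\subsetneq S$, choose $x_T\in X$ at which all of $T$ is active. For every $t\ge0$, the pair $(x_T,t\mathbf 1_T)$ is a saddle point for some objective. Therefore $V(x_T,0,t\mathbf 1_T)=0$, and
$$\|V(0,0,t\mathbf 1_T)\|\le C\|x_T\|.$$
Each term of $V$ is independent of at least one coordinate in $S$. Hence
$$\sum_{T\subseteq S}(-1)^{|T|}V(0,0,t\mathbf 1_T)=0.$$
It follows that $V(0,0,t\mathbf 1_S)$ is bounded in $t$. Since $\Gamma(t\mathbf 1_S)=t\gamma_S$, this contradicts Lemma 2.2. ∎

### B. Geometry of the constraints

#### 1) Exact affine fields

Call an $m\times m$ matrix $E$ *admissible* if its entries are nonnegative and $E_{ij}=0$ whenever $\{i,j\}$ is compatible. By Assumption 2, its diagonal is zero.

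**Lemma 2.4.** Every exact affine law has the form $F(x,r,\lambda)=F(x,r,0)+(0,E\lambda)$ with $E$ admissible.

*Proof.* Write the part that is linear in $\lambda$ as $(B\lambda,E\lambda)$. If $j$ is active at $x\in X$, then (5) holds at $(x,te_j)$, with $r=0$, for all $t>0$. Letting $t\to\infty$ gives $Be_j=0$ and $Ee_j\ge0$.

If $i$ is also active at $x$, take $\lambda=te_i+t'e_j$. Then $F_i^\lambda(x,0,0)+tE_{ii}+t'E_{ij}=0$ for all $t,t'>0$. Thus $E_{ii}=E_{ij}=0$. ∎

**Corollary 2.5.** If the system is not flag, then no affine law $F$ and constant metric $R$ make (4) uniformly exponentially stable.

*Proof.* Otherwise $F$ is exact, and Lemma 2.4 applies. Let $S$ be a conflict with $|S|\ge3$. Its pairs are compatible, so $E\mathbf 1_S$ is nonnegative and vanishes on $S$. For $z_t=(0,t\mathbf 1_S)$, this gives
$$P^R_\Omega[z_t-\alpha R^{-1}(0,tE\mathbf 1_S)]=z_t.$$
The projection is nonexpansive. Hence, at $z_t$ with $r=0$, the right side of (4) has $R$-norm at most $\alpha\beta\|R^{-1}F(0,0,0)\|_R$. This contradicts Lemma 2.2 as $t\to\infty$. ∎

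#### 2) Strongly monotone replacements

**Definition 2.3.** The system is *completable* if $AA^T+E\succ0$ for some symmetric admissible $E$.

Thus the Gram matrix must become positive definite after raising only entries of conflicting pairs. This is a semidefinite feasibility problem. By Lemma A.3, it is equivalent to the existence of an admissible $E$ with $y^TEy>0$ for all nonzero $y\in\ker A^T$.

**Theorem 2.6.** There is an exact, strongly monotone law

1. of the form $NG$, with $N$ a constant matrix, if and only if $A$ has full row rank;
2. that is affine, if and only if the system is completable;
3. of any form, if and only if the system is simple.

In each case the law can be chosen so that (4), with $R=I$ and a suitable $\alpha$, contracts Euclidean distances at a rate independent of $f$.

*Proof.* For sufficiency, consider
$$F=\Big(r,\ \ s+\frac1\ell Ar+\frac1{2\ell}\Psi(\lambda)\Big).\tag{9}$$
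It is exact provided that $\Psi(\lambda)\ge0$ and $\lambda^T\Psi(\lambda)=0$ whenever $\Gamma(\lambda)=0$.

Take $z,z'\in\Omega$ and write $z-z'=(u,w)$, $p=A^Tw$ and $\Delta\Psi=\Psi(\lambda)-\Psi(\lambda')$. We have $\nabla f(x)-\nabla f(x')=Hu$ for a symmetric $H$ with $\mu I\preceq H\preceq\ell I$. Since $\|Hu\|^2\le\ell\,u^THu$,
$$\begin{aligned}(F_f(z)-F_f(z'))^T(z-z')&=u^THu+\frac{p^THu+\|p\|^2}{\ell}+\frac{w^T\Delta\Psi}{2\ell}\\&\ge\frac\mu2\|u\|^2+\frac{\|p\|^2+w^T\Delta\Psi}{2\ell}.\end{aligned}\tag{10}$$

In case 1 take $\Psi=0$, and in case 2 take $\Psi(\lambda)=E\lambda$. Both laws are exact. With $E=0$ in case 1, (10) gives the modulus
$$\nu=\min\Big\{\frac\mu2,\ \frac{\lambda_{\min}(AA^T+E)}{2\ell}\Big\}.\tag{11}$$
In case 3, let $\kappa>0$ be a Lipschitz constant of $\sigma$ and take $\Psi(\lambda)=\kappa^{-2}(\lambda-\sigma(A^T\lambda))$. This vanishes where $\Gamma=0$, and
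$$w^T\Delta\Psi\ge\frac{\|w\|^2-\kappa\|w\|\|p\|}{\kappa^2}\ge\frac{\|w\|^2}{2\kappa^2}-\frac{\|p\|^2}2 .$$
Again (10) gives a modulus $\nu$ independent of $f$.

Let $K$ be a common Lipschitz constant of the fields $F_f$, and take $\alpha=\nu/K^2$. The map $z\mapsto P_\Omega[z-\alpha F_f(z)]$ has Lipschitz constant at most $\sqrt{1-\nu^2/K^2}$. The flow (4) preserves $\Omega$, so it contracts at rate at least $\beta\nu^2/(2K^2)$.

For necessity, observe that $r$ and $s$ do not change along $(0,y)$ when $y\in\ker A^T$. In case 1, strong monotonicity therefore forces $\ker A^T=\{0\}$. In case 2, Lemma 2.4 shows that $F_f$ changes by $(0,Ey)$. Thus $y^TEy>0$ for every nonzero $y\in\ker A^T$.

In case 3, suppose a nonzero $y\in\ker A^T$ is supported on the constraints active at some $x\in X$. Then $(x,y_+)$ and $(x,y_-)$ are distinct saddle points for $f_{x,y_+}$. Both satisfy (5), whereas a strongly monotone variational inequality has at most one solution. ∎

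**Remark 1.** The natural gradient displayed in [7] is $(kr+A^Ts,\ Ar+ks)$, where $k$ is the scaling parameter of that paper. Under the rank condition, its primal component is nonzero at any saddle point with a slack constraint. It is therefore not exact. Projecting in the associated metric restores the equilibria, but the field in (4) is then $G$, which is not strongly monotone. The triangular form (9) has both properties.

The law in case 3 requires solving a linear program, while the law in case 2 uses only matrix products. We therefore look more closely at case 2.

**Proposition 2.7.**

(a) A completable system is simple and flag.

(b) Suppose the system is completable, $\{1,2\}$ is compatible and $c_1,c_2>0$. For small $\varepsilon>0$, it remains completable after adding the constraint $c_1s_1(x)+c_2s_2(x)\ge\varepsilon$.

(c) A convex polygon, described by one inequality per side, is completable if and only if it is not a triangle.

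*Proof.* (a) Simplicity follows from Theorem 2.6. If $S$ is a conflict with $|S|\ge3$, then $y^S$ is a nonzero vector in $\ker A^T$. For every symmetric admissible $E$,
$$(y^S)^TEy^S=-2\,\mathbf 1_S^TE\sigma^S\le0,$$
which rules out completability.

(b) In a simple system, each constraint is the only active one at some point. Hence Assumption 2 persists for small $\varepsilon$. Give the new constraint the index $0$, and put $q=c_1e_1+c_2e_2$ and $T=[\,q\ \ I\,]$. The new constraint matrix $\hat A$ satisfies $\hat A^T=A^TT$. With $E$ as in Definition 2.3, define
$$\hat E=T^TET+\eta(e_1e_2^T+e_2e_1^T),\qquad\eta>0.$$

We check that $\hat E$ is admissible. Old incompatible pairs remain incompatible, and $\{1,2\}$ becomes so. Also $\hat E_{00}=q^TEq=0$. If $\hat E_{0j}=c_1E_{1j}+c_2E_{2j}>0$, then $\{i,j\}$ was a conflict for some $i\in\{1,2\}$, so $s_i+s_j\ge\gamma_{\{i,j\}}$ on $X$. Where constraint $0$ is active, $s_i\le\varepsilon/c_i$. Thus $\{0,j\}$ is incompatible for small $\varepsilon$.

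On $\ker\hat A^T$, the form $(Ty)^TE(Ty)$ is nonnegative. It vanishes only on multiples of $(-1,q)$, and $y_1y_2>0$ on the nonzero multiples. By Lemma A.3, $\hat E$ is positive definite on $\ker\hat A^T$ for small $\eta$.

(c) A triangle is not flag. A quadrilateral has conflicts $\{1,3\}$ and $\{2,4\}$. Suppose a nonzero $y\in\ker A^T$ had $y_1y_3\le0$ and $y_2y_4\le0$. Then $y_+$ and $y_-$ would be distinct members of $\Sigma(A^Ty_+)$, contrary to Lemma 2.1(c). By Lemma A.4, some convex combination of $y_1y_3$ and $y_2y_4$ is positive definite on $\ker A^T$.

Completability of a polygon depends only on its cyclically ordered normals. The angles from $a_{i-1}$ to $a_{i+1}$ sum to $4\pi$, so for $m\ge5$ one of them is less than $\pi$. The corresponding $a_i$ is a positive combination of its neighbours. The remaining normals are those of a polygon with $m-1$ sides, and the cut in (b) restores $a_i$. Induction finishes the proof. ∎

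#### 3) Exponential stability on every polyhedron

We now attain the bound of Proposition 2.3. Fix $0<\alpha\le\mu/(8\|A\|^2)$ and put
$$\tilde\lambda=(\lambda-\alpha s(x))_+,\qquad\theta_S=\min_{i\in S}\min\{\lambda_i,\tilde\lambda_i\}.$$
The proposed dynamics is
$$\dot x=-\frac1\mu\big(\nabla f(x)+A^T\lambda\big),\qquad\dot\lambda=\tilde\lambda-\lambda-\sum_{S\in\mathcal N}\theta_S\,y^S.\tag{12}$$
Each added term exchanges conflicting multipliers for compatible ones without changing $A^T\lambda$. This is a law of order $h$.

At a point of $\Omega$ with $\lambda_i=0$, we have $\theta_S=0$ when $i\in S$, and $\theta_Sy^S_i\le0$ otherwise. Thus $\dot\lambda_i\ge0$, and $\Omega$ is forward invariant.

Write $\delta=\lambda-\tilde\lambda=\min(\lambda,\alpha s)$. Then
$$\tilde\lambda\ge0,\qquad\alpha s-\delta\ge0,\qquad\tilde\lambda^T(\alpha s-\delta)=0.\tag{13}$$

**Lemma 2.8.** For all $f\in\mathcal F$ and $z\in\Omega$,
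$$d_f(z)\le C\big(\|r\|+\|\delta\|+\Gamma(\lambda)\big).$$

*Proof.* By (13), $x$ belongs to $X'=\{u:Au\le b-\delta/\alpha\}$, and $A^T\tilde\lambda=r-A^T\delta-\nabla f(x)$ is normal to $X'$ at $x$. Hence
$$x=P_{X'}\Big[x-\frac{\nabla f(x)}\ell+\frac{r-A^T\delta}\ell\Big],\qquad x^*=P_X\Big[x^*-\frac{\nabla f(x^*)}\ell\Big].$$
The map $u\mapsto u-\nabla f(u)/\ell$ has Lipschitz constant $1-\mu/\ell$. Lemma A.2 therefore gives
$$\|x-x^*\|\le(1-\mu/\ell)\|x-x^*\|+C(\|r\|+\|\delta\|),$$
which bounds the primal error. Also,
$$\|A^T\lambda+\nabla f(x^*)\|\le\|r\|+\ell\|x-x^*\|.$$
Lemma 2.1(a), with $p=-\nabla f(x^*)$, now bounds the dual error. ∎

**Theorem 2.9.** Under Assumptions 1 and 2, a uniformly exponentially stable law of order $k$ exists if and only if $k\ge h$. In particular, (12) is uniformly exponentially stable.

*Proof.* Necessity is Proposition 2.3. For sufficiency, we construct a Lyapunov function for (12).

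*Step 1: a function that controls the residuals.* The augmented Lagrangian is
$$L_\alpha(z)=f(x)+\frac{\|\tilde\lambda\|^2-\|\lambda\|^2}{2\alpha}=L(x,\tilde\lambda)-\frac{\|\delta\|^2}{2\alpha},$$
where the second equality uses (13). It is continuously differentiable, with
$$\nabla_xL_\alpha=r-A^T\delta,\qquad\nabla_\lambda L_\alpha=-\delta/\alpha.$$
Define
$$W(z)=f(x^*)-L_\alpha(z)+\frac3{2\mu}\|r\|^2.$$
Feasibility of $x^*$ and strong convexity give
$$f(x^*)\ge L(x^*,\tilde\lambda)\ge L(x,\tilde\lambda)-\frac1{2\mu}\|r-A^T\delta\|^2.$$
Using $\|r-A^T\delta\|^2\le2\|r\|^2+2\|A\|^2\|\delta\|^2$ and the bound on $\alpha$, we obtain
$$W\ge\frac{\|r\|^2}{2\mu}+\frac{3\|\delta\|^2}{8\alpha}.\tag{14}$$

*Step 2: decrease of $W$.* Suppose $\theta_S>0$. For $i\in S$ we have $\tilde\lambda_i>0$, so $\delta_i=\alpha s_i$. For $j\notin S$ we have $\delta_j\le\alpha s_j$ and $y^S_j\le0$. By (8),
$$\delta^Ty^S\ge\alpha s^Ty^S=\alpha\gamma_S>0.\tag{15}$$
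Since $A^Ty^S=0$, we also have $\dot r=-\mu^{-1}\nabla^2f(x)\,r-A^T\delta$. Therefore
$$\begin{aligned}\dot W&=\frac{\|r\|^2}\mu-\frac{3\,r^T\nabla^2f(x)\,r}{\mu^2}-\frac4\mu r^TA^T\delta-\frac{\|\delta\|^2}\alpha-\frac1\alpha\sum_{S}\theta_S\,\delta^Ty^S\\&\le-\frac2\mu\|r\|^2+\frac4\mu\|A\|\|r\|\|\delta\|-\frac{\|\delta\|^2}\alpha\\&\le-\frac{\|r\|^2}\mu-\frac{\|\delta\|^2}{2\alpha}.\end{aligned}\tag{16}$$
The last line uses $4\|A\|\|r\|\|\delta\|\le\|r\|^2+4\|A\|^2\|\delta\|^2$.

*Step 3: decrease of $\Gamma$.* Along (12), $\frac d{dt}A^T\lambda=-A^T\delta$. Since $\varphi$ is Lipschitz, (6) and (8) give, for almost every $t$,
$$\dot\Gamma\le C\|\delta\|-\sum_S\gamma_S\theta_S.$$
Now $\theta_S\ge\min_{i\in S}\lambda_i-\|\delta\|$. Lemma 2.1(b) yields $\dot\Gamma\le C\|\delta\|-c\Gamma$, and hence
$$\frac d{dt}\Gamma^2\le C\|\delta\|^2-c\,\Gamma^2.\tag{17}$$
If there are no conflicts, then $\Gamma\equiv0$ and (17) is immediate.

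*Step 4: conclusion.* Put $U=W+\varepsilon\Gamma^2$. For a small $\varepsilon>0$ independent of $f$, inequalities (14), (16), (17) and Lemma 2.8 give
$$U\ge c\,d_f^2,\qquad\dot U\le-c\,d_f^2.$$
On $Z_f$ we have $r=0$, $\Gamma=0$, $L_\alpha=f(x^*)$ and $\nabla L_\alpha=0$. The Lipschitz constants of $r$, $\Gamma$ and $\nabla L_\alpha$ can be chosen independently of $f$. Expanding about the nearest point of $Z_f$ gives $U\le Cd_f^2$. Thus $\dot U\le-cU$, and
$$d_f(z(t))\le Ce^{-\omega t}d_f(z(0))$$
with $C,\omega$ independent of $f$.

The field (12) vanishes on $Z_f$, because there $\delta=0$ and the support of $\lambda$ contains no conflict. Hence $\|\dot z\|\le Cd_f(z)$. Integrating from $t$ to $\infty$ proves (3). ∎

## III. EXAMPLES

*Example 1 (two-sided constraints).* Consider $b^-\le Dx\le b^+$, where $b^-<b^+$ and $DD^T\succeq q_1I\succ0$. Let $E$ have the entry $q_1$ on each pair of opposite constraints. For $w=(u,v)$,
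$$w^T(AA^T+E)w=\|D^T(u-v)\|^2+2q_1u^Tv\ge q_1\|w\|^2.$$
Thus (11) gives a modulus of at least $\min\{\mu/2,\ q_1/(2\ell)\}$, as for one-sided constraints.

By Proposition 2.7(b), every polytope obtained from a box by successive shallow cuts of faces of codimension two is also completable. Up to combinatorial equivalence, these include all permutohedra and associahedra [12].

*Example 2 (simple and flag, but not completable).* Let $\rho=\sqrt{5/6}$. Define six slacks, as affine functions of $x=(s_2,s_3,s_5)$, by
$$s_1+s_2=1+\rho s_3,\qquad s_3+s_4=1+\rho(s_2+s_5),\qquad s_5+s_6=1+\rho s_4.$$
The pairs $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$ are incompatible. If one slack in each pair is set to zero, the other three solve $u=\mathbf 1+\rho Pu$, where $P\ge0$ has column sums at most one. This equation has a unique solution, and it is positive. Hence the system is simple, and these three pairs are its only conflicts. The polytope is a combinatorial cube.

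Combining the three equations with weights $v_1,v_2,v_3$ shows that $\ker A^T$ contains
$$y=(v_1,\ v_1-\rho v_2,\ v_2-\rho v_1,\ v_2-\rho v_3,\ v_3-\rho v_2,\ v_3).$$
Take the complex weights $v_2=1$ and $v_1=\bar v_3=\rho(4+2\mathrm i)/5$. Then
$$y_1=\bar y_6=\frac{\rho(4+2\mathrm i)}5,\qquad y_2=\bar y_5=\frac{\rho(-1+2\mathrm i)}5,\qquad y_3=\bar y_4=\frac{1-\mathrm i}3.$$
On each conflict, $\operatorname{Re}(\bar y_iy_j)=0$. Every admissible $E$ therefore satisfies
$$(\operatorname{Re}y)^TE\operatorname{Re}y+(\operatorname{Im}y)^TE\operatorname{Im}y=0,$$
so it is not positive definite on $\ker A^T$. No exact affine law is strongly monotone here. Nevertheless, (12) gives a uniform rate with three pairwise terms.

*Example 3 (global versus uniform stability).* For the constraints $x_1\le0$, $x_2\le0$, $x_1+x_2\le-1$, the dynamics of [6] is globally exponentially stable for suitable gains. The set $\{1,2\}$ is a conflict, so Proposition 2.3 shows that its constants cannot be chosen independently of $f\in\mathcal F$. In (12), a single term with $y^{\{1,2\}}=(1,1,-1)$ gives uniform constants.

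*Example 4 (the simplex).* For $x\ge0$ and $\mathbf 1^Tx\le1$, the only conflict consists of all $n+1$ constraints, and $y^S=\mathbf 1$. Again one added term suffices, but no law of order $n$ does. For $n\ge2$, Corollary 2.5 also excludes (4) with any affine field and any constant metric.

## IV. CONCLUSIONS AND DISCUSSION

Full row rank is exactly what a constant preconditioner needs in order to make the gradient of the Lagrangian strongly monotone. Affine corrections extend this to the completable systems, which include many bounded polytopes, and Lipschitz corrections extend it to all simple systems. On an arbitrary polyhedron, the least order of interaction that gives a uniform exponential rate is the Helly number.

The lower bound concerns Lipschitz laws without auxiliary states, and constants that do not depend on the linear part of the objective. The dynamics (12) uses one term and one offline linear program per conflict. There are at most $\binom m2$ conflicts for a flag system, but their number can be exponential when $h$ grows. Its rate involves Hoffman-type constants and has not been optimized. We do not know whether some affine law makes (4) uniformly exponentially stable on every flag system.

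## APPENDIX

The following known results are used above. For a fixed matrix $M$, write $Q(q)=\{u:Mu\le q\}$.

**Lemma A.1** (Hoffman's bound [13]). There is a constant $C_M$ such that
$$\operatorname{dist}(u,Q(q))\le C_M\|(Mu-q)_+\|$$
for every $u$ and every $q$ with $Q(q)\ne\emptyset$.

**Lemma A.2** (Projection onto a moving polyhedron [14]). There is a constant $C_M$ such that
$$\|P_{Q(q)}(u)-P_{Q(q')}(u)\|\le C_M\|q-q'\|$$
for every $u$, whenever both polyhedra are nonempty.

**Lemma A.3** (Finsler's lemma). Let $\phi_1,\phi_2$ be quadratic forms on a finite-dimensional real space. Suppose $\phi_1\ge0$, and $\phi_2(y)>0$ whenever $y\ne0$ and $\phi_1(y)=0$. Then $\phi_1+\eta\phi_2$ is positive definite for all sufficiently small $\eta>0$.

**Lemma A.4** (Yuan's lemma [15], strict form). Let $\phi_1,\phi_2$ be quadratic forms on a finite-dimensional real space, with $\max\{\phi_1(y),\phi_2(y)\}>0$ for all $y\ne0$. Then some convex combination of them is positive definite.

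The strict form follows from the usual semidefinite statement by subtracting a small multiple of $\|y\|^2$ from both forms.
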